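# The Cost of Unknown Reference Returns in Tabular Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive task sampling directs experience to the tasks whose returns fall furthest below a reference, ideally the task's optimal return. These references usually have to be estimated during training. We determine, up to logarithmic factors, how many episodes the best learner needs when they are unknown. We consider $k$ tabular tasks with $S$ states per step, a fixed horizon $H$, a fixed number of actions, and accuracy $\epsilon\le cS^{-3/2}$ for a constant $c>0$. If one task-independent policy attains the optimal return in every task, then
$$\widetilde\Theta\big((\min\{kS,\,S^H\}+k\sqrt S)/\epsilon^2\big)$$
episodes are necessary and sufficient to bring every return gap down to $\epsilon$. Thus, for $k\le S^{H-1}$, no sampler improves on uniform sampling by more than logarithmic factors in the worst case, although $\widetilde O((S+k)/\epsilon^2)$ episodes suffice with known references. If the shared policy is also optimal at the states it never visits, the answer drops to $\widetilde\Theta((S+k\sqrt S)/\epsilon^2)$ for every fixed horizon.

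## 1 Introduction

A multi-task learner saves data by leaving solved tasks alone, so it must be able to recognize them. Corrado, Huang and Hanna (2026) do this with the *return gap*, the amount by which a task's return falls short of a reference return. Their algorithm, DRATS, samples tasks with large gaps more often. Its convergence theorem assumes that the gaps are observed exactly. In practice DRATS estimates the references online, and its authors list the need for references as their first limitation.

How much of the benefit of adaptive sampling can survive this estimation? We study the question in a favorable case, where a single lookup table is optimal for all tasks. Experience in one task can then solve many others. The difficulty is to find out which ones.

The answer depends on states that the shared policy never visits. We call a collection of tasks *feasible* if one table attains every optimal return. We call it *statewise feasible* if one table picks an optimal action at every state of every task. For a fixed horizon, a fixed number of actions and $\epsilon\le cS^{-3/2}$, the worst-case costs are as follows, up to logarithmic factors.

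| Setting | Episodes $\times\,\epsilon^2$ | Source |
|---|---|---|
| Equal episodes for all tasks | $kS$ | standard |
| Known references, feasible | at most $S+k$ | via Haghtalab et al. (2022) |
| Unknown references, feasible | $\min\{kS,S^H\}+k\sqrt S$ | this paper |
| Unknown references, statewise feasible | $S+k\sqrt S$ | this paper |

For example, take $H=2$ and $k=\sqrt S$. Under statewise feasibility, all tasks together cost about as much as one. Under feasibility alone, they cost about as much as learning each from scratch.

Our contributions, in this setting, are:

1. We prove lower bounds that hold for every task sampler, reference estimator and policy optimizer. Feasibility can force a learner to pay nearly the full learning cost on $\min\{k,S^{H-1}\}$ tasks.
2. We give an algorithm that matches this bound, so $H$ is the correct exponent of $S$.
3. We show that statewise feasibility removes the horizon from the exponent. The algorithm lets tasks exchange possibly incorrect advice and estimates the total effect of the errors without locating them.

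## 2 Related Work

**Multi-Distribution Learning.** Blum et al. (2017) showed that adaptive sampling makes learning many distributions little harder than learning one. We borrow their scheme of retiring half of the tasks in each round. Haghtalab et al. (2022) and Z. Zhang et al. (2024) obtained optimal rates for minimizing the largest loss. These results cover return gaps when the references are given.

**Unknown Optimal Losses.** Agarwal and Zhang (2022) and L. Zhang et al. (2024) minimize the largest excess risk, estimating each distribution's optimum by learning that distribution. The closest work is Hanashiro et al. (2026), on classification with a shared Bayes classifier, bounded label noise and VC dimension $d$. They prove that competing with the unknown optimal errors takes $\Omega(k\sqrt d/\epsilon)$ samples, while their algorithms address two weaker benchmarks. Our $k\sqrt S$ term is an analogue of their bound, and we also hide one hard task among $k$. The new parts here are the $S^H$ term, the separation between the two kinds of feasibility, and the matching algorithms.

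**Multi-Task RL Theory.** Existing guarantees typically assume a few distinct models (Brunskill and Li, 2013), nearby models (Zhang and Wang, 2021), or common dynamics (Chen and Zhang, 2026). Our tasks share only an optimal policy.

**Testing and Value Estimation.** Kong et al. (2020) study estimation of the optimal value in a single linear contextual bandit. Our lower bounds use random sign perturbations (Paninski, 2008) and moment matching (Lepski et al., 1999; Cai and Low, 2011). Our algorithms use reweighted quadratic statistics from distribution testing (Chan et al., 2014; Diakonikolas and Kane, 2016) and backward policy search (Bagnell et al., 2003). Our random budgets are a form of Levin's work investment strategy (see Goldreich, 2017).

## 3 Preliminaries: Multi-Task RL with Unknown References

The $k$ tasks share disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$, each of size $S\ge2$, and $A\ge2$ actions. Each task has its own unknown initial distribution on $\mathcal S_1$, transitions from each layer to the next, and reward distributions on $[0,1]$. Let $J_i(\pi)$ be the expected total reward of $\pi$ in task $i$. The reference is $J_i^*=\max_\pi J_i(\pi)$, and the return gap is $g_i(\pi)=J_i^*-J_i(\pi)$.

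A *table* is a map from states to actions that does not depend on the task.

**Definition 3.1.** The tasks are *feasible* if some table $\theta^*$ has $g_i(\theta^*)=0$ for all $i$. They are *statewise feasible* if some table $\theta^*$ satisfies $\theta^*(x)\in\arg\max_aQ_i^*(x,a)$ for all tasks $i$ and states $x$.

The first condition says that the feasibility problem of Corrado et al. (2026, Eq. 1), with optimal references, is solved by a table. The second condition implies the first.

A learner adaptively chooses the task and the actions in each episode. It outputs a task-conditioned policy $(\pi_1,\dots,\pi_k)$ and must achieve $\max_ig_i(\pi_i)\le\epsilon$ with probability at least $0.9$. Let $N_{\rm feas}$ and $N_{\rm state}$ be the smallest episode budgets that suffice on all feasible and all statewise feasible instances. Thus $N_{\rm state}\le N_{\rm feas}$. We treat $A$ and $H$ as constants. Tildes hide constant factors and powers of $\log(2kS)$, both of which may depend on $A$ and $H$.

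Two baselines follow from importance weighting (Kearns et al., 1999). An episode with uniform actions gives bounded, unbiased return estimates for all $A^{SH}$ tables. By Hoeffding's inequality and a union bound, uniform task sampling therefore succeeds with $\widetilde O(kS/\epsilon^2)$ episodes.

For a finite class $\mathcal H$ and bounded losses, Haghtalab et al. (2022) find a mixture whose largest loss is within $\epsilon$ of the best in $\mathcal H$, using $O((\log|\mathcal H|+k\log 2k)/\epsilon^2)$ samples. With known references, we can use the estimated gap as the loss. This gives $\widetilde O((S+k)/\epsilon^2)$ episodes.

## 4 Certified Adaptive Task Sampling

### 4.1 Certificates in Place of References

A return gap involves a maximum over actions at each state, which makes it expensive to estimate. Sums of squared advantages are cheaper: about $\sqrt S/\epsilon^2$ episodes resolve them at scale $\epsilon^2$. However, they also count actions that are much worse than the current policy. We use evidence from other tasks to discount such actions. The result is a *certificate* $\Gamma_i$, which controls $g_i(\pi_i)^2$ and is cheap to estimate.

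### 4.2 Sharing Evidence Across Tasks

An action may be slightly bad in many tasks or very bad in a few. To detect both cases, we give each of $m$ active tasks an independent random budget
$$n_i=n\min\{m,1/U_i\},\qquad U_i\sim\mathrm{Uniform}(0,1),\tag{1}$$
where $n$ is a base budget. Its mean is only $n(1+\ln m)$.

Under feasibility, finding a bad action shows only that $\theta^*$ does not follow the whole path ending in that action. We therefore eliminate paths. There are $O(S^H)$ full-length paths, with an amortized cost of about $1/\epsilon^2$ each. There are $O(S^{H-1})$ shorter paths, at about $S/\epsilon^2$ each.

Under statewise feasibility, we could eliminate individual actions. Proving that an early action is bad still requires information about later states, so this would cost about $S^2/\epsilon^2$ in total. Instead, tasks *vote* against actions that look bad under their current policies. A mistaken vote implies that the voter's policy errs in a later layer. We include the voters' own certificates for those layers in $\Gamma_i$.

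**Algorithm 1.** Let $\Lambda$ be the polylogarithmic factor fixed in Appendix A.3, and let $\gamma=\epsilon/(4\Lambda)$.

1. Survey every task with uniform actions (Appendix A.1). Make all tasks active.
2. While some task is active:
   - Draw budgets according to (1).
   - Build policies $\pi_i$ by path elimination (Appendix B) or by voting (Appendix C).
   - Compute certificate estimates $\widehat\Gamma_i$ from fresh episodes.
   - Retire each task with $\widehat\Gamma_i\le4\Lambda\gamma^2$, and output its $\pi_i$.

### 4.3 Episode Complexity Analysis

**Theorem 4.1 (Upper bounds).** Fix $A\ge2$ and $H\ge1$. For all $S\ge2$, $k\ge1$ and $\epsilon\in(0,1)$,
$$N_{\rm feas}=\widetilde O\Big(\frac{S^H+k\sqrt S}{\epsilon^2}+\frac{kS^2}{\epsilon}\Big),\qquad N_{\rm state}=\widetilde O\Big(\frac{S+k\sqrt S}{\epsilon^2}+\frac{kS^2}{\epsilon}\Big).$$

*Proof.* See Appendices A–C. ∎

## 5 Lower Bounds

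To obtain the $S^H$ term, we give each task an *address* made of one state from each of the first $H-1$ layers. At each address state, the agent can stop for a known reward or continue. Continuing all the way leads to a contextual bandit whose optimal value is hard to estimate.

Stopping is best in all tasks except possibly one. A table can continue along exactly that task's address, so the instance is feasible even though the bandits are unrelated. The learner must examine the bandits separately to find the exception.

**Theorem 5.1 (Lower bounds).** Fix $A\ge2$ and $H\ge1$. There is $c>0$ such that for all $S\ge2$, $k\ge1$ and $0<\epsilon\le c/\log S$,
$$N_{\rm state}\ge c\,\frac{S+k\sqrt S}{\epsilon^2},\qquad N_{\rm feas}\ge c\,\frac{\min\{kS,S^H\}}{\epsilon^2\log S}.$$
A learner that divides its episodes equally among tasks needs $ckS/\epsilon^2$ episodes, even under statewise feasibility.

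*Proof.* See Appendix D. ∎

**Corollary 5.2.** For fixed $A,H$ and $0<\epsilon\le cS^{-3/2}$,
$$N_{\rm feas}=\widetilde\Theta\Big(\frac{\min\{kS,S^H\}+k\sqrt S}{\epsilon^2}\Big),\qquad N_{\rm state}=\widetilde\Theta\Big(\frac{S+k\sqrt S}{\epsilon^2}\Big).$$

*Proof.* In this range $kS^2/\epsilon=O(k\sqrt S/\epsilon^2)$. Combine Theorems 4.1 and 5.1 with the uniform baseline and $N_{\rm state}\le N_{\rm feas}$. ∎

## 6 Limitations

We do not optimize the dependence on $A$ or $H$, and our hidden factors grow at least exponentially with $H$. The full characterization requires $\epsilon\le cS^{-3/2}$. The near-optimality of uniform sampling on feasible instances with $k\le S^{H-1}$ holds in the wider range $\epsilon\le c/\log S$.

Our algorithms assume tabular tasks and exact feasibility, and the faster one must know that statewise feasibility holds. They output a task-conditioned policy, which need not be a single table. Finally, the lower bounds are worst-case statements. They do not conflict with the experiments of Corrado et al. (2026) or with their theorem, which takes the gaps as given.

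## 7 Conclusion

We characterized the cost of unknown reference returns for tabular tasks at a fixed horizon, a fixed number of actions and high accuracy. Feasibility alone does not let any reference estimator preserve the worst-case advantage of adaptive sampling until there are more than $S^{H-1}$ tasks. If the shared policy is optimal at every state, it suffices to pay the learning cost once and spend about $\sqrt S/\epsilon^2$ episodes checking each task.

## Appendix A: Tools for the Upper Bounds

The letter $C$ denotes constants that depend only on $A$ and $H$ and may change between uses. Let $L$ be a large constant multiple of $\log(2kS)$. We write $X\lesssim Y$ for $X\le L^CY$.

"With high probability" means with failure probability at most $e^{-L}$. We use $\mathrm{poly}(k,S,L)$ such events, so they all hold together with probability at least $0.99$. Set
$$\delta=\gamma^2/S,\qquad\kappa=\gamma/S^2.$$
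We omit the task index when discussing a single task.

Add a root $o$ in layer $0$, with one action that pays zero and draws the initial state. For a deterministic policy $\pi$, define
$$\Delta(x,a)=V^*(x)-Q^*(x,a),\qquad D=V^*-V^\pi,\qquad PD(x,a)=\sum_yP(y|x,a)D(y).$$
These quantities lie in $[0,H]$. Also $PD=Q^*-Q^\pi$ and $g(\pi)=PD(o)$. For every action $a$,
$$D(x)=\Delta(x,a)+[Q^\pi(x,a)-V^\pi(x)]+PD(x,a).\tag{2}$$
Sums over successors are empty in the last layer.

### A.1 The Survey

Run $\lceil CL/\kappa\rceil$ episodes with uniform actions in each task. This costs $\widetilde O(kS^2/\gamma)$ in total. Let $\mu(x)$ and $f(x,a,y)$ be the probabilities that such an episode visits $x$ and makes the transition $(x,a,y)$. Let $\hat\mu$ and $\hat f$ be the observed frequencies. By Chernoff bounds, with high probability each probability $p$ and its estimate satisfy $p\le2\hat p+\kappa$ and $\hat p\le2p+\kappa$.

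Call a transition *seen* if $\hat f>0$. With $0/0=0$, define
$$B(x|y)=\frac{\sum_a\hat f(x,a,y)}{\hat\mu(y)},\qquad\omega(x)=1+\sum_yB(x|y)\omega(y),$$
$$u(x)=\hat\mu(x)+\frac{\omega(x)}S,\qquad\nu(x)=\frac{\hat\mu(x)^2}{u(x)}\,\mathbf 1\{\hat\mu(x)\ge2\kappa\}.$$
Informally, $\omega(x)$ counts the later states that are attributed to $x$.

Since $\sum_xB(x|y)\le1$, the sum of $\omega$ over any layer $h\ge1$ is at most $HS$. Hence $\omega(o)\le1+HS$ and $\nu(o)\ge1/(H+2)$. In the last layer, $\omega=1$. If $\nu(x)>0$, then $\mu(x)\ge\hat\mu(x)/4\ge\max\{\nu(x)/4,\kappa/2\}$.

**Lemma A.1.** There is a constant $C_0$ such that for every policy and every pair $(x,a)$, including the root,
$$\nu(x)PD(x,a)^2\le C_0\Big(\delta+\sum_{y:\,(x,a,y)\text{ seen}}B(x|y)\nu(y)D(y)^2\Big).$$

*Proof.* Assume $\nu(x)>0$. Then $\hat\mu(x)P(y|x,a)\le4A(2\hat f(x,a,y)+\kappa)$. If $\nu(y)=0$, then $\hat f(x,a,y)\le2\kappa$. Otherwise $\hat f(x,a,y)\le B(x|y)\sqrt{u(y)\nu(y)}$. Thus
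$$\hat\mu(x)PD(x,a)\le8A\sum_{y:\,(x,a,y)\text{ seen}}B(x|y)\sqrt{u(y)\nu(y)}\,D(y)+20AHS\kappa.$$
Square this and apply Cauchy–Schwarz, using
$$\sum_yB(x|y)u(y)\le\hat\mu(x)+(\omega(x)-1)/S\le u(x).$$
Finally, divide by $u(x)\ge1/S$ and note that $S^3\kappa^2=\delta$. ∎

Consider a set $X$ of non-root states with an action $a(x)$ chosen at each. Call it *closed* if $X$ contains all seen successors of the root and of the pairs $(x,a(x))$.

**Lemma A.2.** For every policy $\pi$ and every closed $X$,
$$g(\pi)^2+\sum_{x\in X}\nu(x)D(x)^2\lesssim\gamma^2+\sum_{x\in X}\nu(x)\big(D(x)-PD(x,a(x))\big)^2.$$

*Proof.* Use $D^2\le2(D-PD)^2+2(PD)^2$ and Lemma A.1. Sum over one layer of $X$, using $\sum_xB(x|y)\le1$ and $S\delta=\gamma^2$, and induct backward over layers. Then apply Lemma A.1 at the root. ∎

### A.2 Probes and Random Budgets

Define the scaled values and advantages
$$Z(x,a)=\sqrt{\nu(x)}\,Q^\pi(x,a),\qquad z(x,a)=Z(x,a)-Z(x,\pi(x)).$$
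A *probe of layer $h$ with budget $n$* runs fresh episodes that act uniformly through layer $h$ and then follow $\pi$. For each pair $(x,a)$ in that layer with $\nu(x)>0$, it collects and averages the first $\lceil CLn\nu(x)\rceil$ returns-to-go. Multiplying by $\sqrt{\nu(x)}$ gives $\widehat Z(x,a)$. If $\nu(x)=0$, we set $\widehat Z(x,a)=0$. By the lower bound on $\mu(x)$ and Chernoff bounds, the expected number of episodes is $\lesssim n+1/\kappa$.

By the Markov property, the estimates are unbiased and independent across pairs. Their variances are at most $1/(4n)$. With high probability, every error is at most $1/(2\sqrt n)$.

Two independent probes give two estimates of $z(x,a)$. Their product $\xi(x,a)$ satisfies
$$\mathbb E\,\xi=z^2,\qquad\operatorname{Var}\xi\le2z^2/n+1/n^2.\tag{3}$$
These products are independent across states.

**Lemma A.3.** Let $t_1,\dots,t_m\ge0$ be independent of the budgets (1). With high probability,
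$$n\sum_it_i\lesssim1+\sum_{i:\,n_it_i\ge1}n_it_i.$$

*Proof.* Terms with $nt_i\ge1$ are dominated by their counterparts on the right. Terms with $nt_i<1/m$ sum to at most $1$. Each remaining index has $n_it_i\ge1$ independently with probability $nt_i$. By a Chernoff bound, the sum of these probabilities is at most twice the number of such events that occur, plus $CL$. ∎

### A.3 From One Round to Theorem 4.1

For a round with $m$ active tasks, Appendices B and C establish three properties. They hold on the high-probability events, with a common factor $\Lambda=L^C$ that does not depend on $\gamma$.

- **(R1)** $g_i(\pi_i)^2\le\Lambda(\Gamma_i+\gamma^2)$ for each active $i$, where $\Gamma_i\ge0$.
- **(R2)** $\sum_i\Gamma_i\le\Lambda m\gamma^2$ if the round is *good*. Given the past, a round is good with probability at least $1/2$.
- **(R3)** $|\widehat\Gamma_i-\Gamma_i|\le\Gamma_i/2+\Lambda\gamma^2$ for each active $i$.

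A retired task has $\Gamma_i\le10\Lambda\gamma^2$, so $g_i(\pi_i)^2\le11\Lambda^2\gamma^2\le\epsilon^2$. In a good round, at least half of the tasks have $\Gamma_i\le2\Lambda\gamma^2$ and retire. Hence $O(L)$ rounds suffice with high probability.

Given an accurate survey, a round with base budget $n$ has expected cost $\lesssim m(n+1/\kappa)$. We stop the algorithm at $100$ times the resulting bound on its total expected cost, which adds at most $0.01$ to the failure probability. The base budgets chosen below then give Theorem 4.1.

## Appendix B: Path Elimination for Feasible Tasks

Draw the budgets (1) with $n=(S^H/m+\sqrt S)/\gamma^2$.

**Step 1: Condemning actions.** In task $i$, build an auxiliary policy backward, probing each layer with budget $n_i$ and acting greedily. Applying (2) to an optimal action $a$ gives
$$\sqrt{\nu(x)}\,D(x)\le n_i^{-1/2}+\sqrt{\nu(x)}\,PD(x,a).$$
By Lemma A.1, the recursion for $\omega$ and backward induction, $\nu(x)D(x)^2$ and every $\nu(x)PD(x,a)^2$ are at most $C\omega(x)(1/n_i+\delta)$. Recall that $Q^*-Q^\pi=PD$. It follows that $\max_b\widehat Z(x,b)-\widehat Z(x,a)$ is within
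$$w_i(x)=\sqrt{C_1\omega_i(x)(1/n_i+\delta)}$$
of $\sqrt{\nu_i(x)}\,\Delta_i(x,a)$, for a constant $C_1$.

Task $i$ *condemns* $(x,a)$ if this estimate exceeds $w_i(x)$. Every condemned pair has $\Delta_i>0$, and every pair with $\nu_i\Delta_i^2\ge5w_i^2$ is condemned.

**Step 2: Deleting paths.** A *path* is a sequence $(x_1,a_1,\dots,x_h,a_h)$ with $x_j\in\mathcal S_j$. It is seen in task $i$ if all its transitions, including $o\to x_1$, are seen in that task.

First delete every path that is seen in an active task and ends in a pair condemned by that task. Then, for $h=H-1,\dots,1$, delete a path $\tau$ of length $h$ if for some $y\in\mathcal S_{h+1}$ all $A$ extensions $(\tau,y,a)$ have been deleted. A path *survives* if neither it nor any of its prefixes is deleted.

Every path that follows $\theta^*$ survives. Indeed, if such a path is seen in task $i$, it has positive probability under $\theta^*$ in that task. Since
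$$0=g_i(\theta^*)=\mathbb E_{\theta^*}\sum_h\Delta_i(x_h,a_h),$$
its last pair has $\Delta_i=0$. So the first rule spares all paths that follow $\theta^*$, and by backward induction the second rule does too.

Call $(x,a)$ *live* for task $i$ if it ends a surviving path that is seen in $i$. By the second rule, every seen successor of a live pair has a live action. So does every seen successor of the root, through $\theta^*$. Let $\pi_i$ choose a live action wherever one exists, and an arbitrary action elsewhere. From now on, $D_i$ and $z_i$ refer to $\pi_i$. Set
$$\Gamma_i=\sum_{(x,a)\text{ live}}z_i(x,a)^2,\qquad W_i=\sum_{(x,a)\text{ live}}\nu_i(x)\Delta_i(x,a)^2.$$

**Step 3: The certificate bounds the gap.** Let $X$ consist of the last states of the paths that are seen in $i$ and follow $\theta^*$, with $a(x)=\theta^*(x)$. This set is closed. Its pairs are live and have $\Delta_i=0$. Equation (2) and Lemma A.2 give (R1).

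**Step 4: The certificates are small on average.** The states with a live action form a closed set $X$ under $a(x)=\pi_i(x)$. For this action, $D-PD=\Delta$. Lemma A.2 therefore gives $\sum_X\nu_iD_i^2\lesssim\gamma^2+W_i$. A live pair has $z=\sqrt\nu\,(D-\Delta-PD)$, and its seen successors lie in $X$. Hence, by Lemma A.1,
$$\Gamma_i\lesssim\gamma^2+W_i.$$

For a path $\tau$ ending in $(x,a)$, define
$$t_i(\tau)=\mathbf 1\{\tau\text{ seen in }i\}\Big(\frac{\nu_i(x)\Delta_i(x,a)^2}{5C_1\omega_i(x)}-\delta\Big)_+.$$
These numbers do not depend on the budgets. If $n_it_i(\tau)\ge1$ for some $i$, then $\tau$ is deleted. So Lemma A.3, applied to every path, shows that each surviving path has $\sum_it_i(\tau)\lesssim1/n$.

Charge each live pair of task $i$ to a surviving path, seen in $i$, that ends in that pair. The $O(S^H)$ paths of length $H$ end where $\omega_i=1$. The $O(S^{H-1})$ shorter paths end where $\omega_i\le HS$. Since $\sum_x\omega_i(x)=O(S)$,
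$$\sum_iW_i\lesssim mS\delta+\frac{S^H+S^{H-1}\cdot S}{n}\lesssim m\gamma^2.$$
This proves (R2), with every round good.

**Step 5: Estimating the certificate.** Sum the products $\xi$ over the live pairs, using probes with budget $n$. By (3), the sum is unbiased and has variance at most
$$C(\Gamma_i/n+S/n^2)\le C(\Gamma_i\gamma^2+\gamma^4).$$
Its standard deviation is thus at most $\Gamma_i/8+C\gamma^2$. The median of $O(L)$ independent copies satisfies (R3). ∎

## Appendix C: Voting for Statewise Feasible Tasks

Set $n=(S/m+\sqrt S)/\gamma^2$. Draw independent budgets $n_{i,h}$ from (1) for all active tasks and all layers. Let $\bar n_{i,0}=n$ and $\bar n_{i,h}=\max_{j\le h}n_{i,j}$, so that $\mathbb E\,\bar n_{i,h}\lesssim n$.

At each state $x$, group the active tasks by $\ell_i(x)=\lfloor\log_2\omega_i(x)\rfloor$. There are $O(L)$ groups, denoted $I(x,\ell)$. A *ballot* is a triple $\beta=(x,\ell,a)$, so there are $\lesssim S$ ballots.

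**Step 1: Voting.** For $h=H,\dots,1$, probe layer $h$ of each task with budget $n_{i,h}$, following the already constructed $\pi_i$ in later layers. Put
$$s_i(x,a)=\sqrt{n_{i,h}}\Big(\max_b\widehat Z_i(x,b)-\widehat Z_i(x,a)\Big)-1.$$
A task $i\in I(x,\ell)$ *votes against* $a$ on the ballot $(x,\ell,a)$ if $s_i(x,a)\ge1$. Define
$$K_{x,\ell,a}=1+\sum_{\text{voters }i}s_i(x,a)^2,\qquad\pi_i(x)=\arg\min_aK_{x,\ell_i(x),a},$$
breaking ties in a fixed order. A ballot $\beta$ has at most $K_\beta$ voters.

Statewise feasibility gives $Q_i^{\pi_i}(x,b)\le Q_i^*(x,\theta^*(x))$ for every $b$. So a vote against $\theta^*(x)$ satisfies
$$s_i(x,\theta^*(x))^2\le n_{i,h}\,\nu_i(x)\,P_iD_i(x,\theta^*(x))^2.\tag{4}$$

We also claim that every ballot in layer $h$ satisfies
$$\sum_{i\in I(x,\ell)}\Big(n\,z_i(x,a)^2+\min\{\bar n_{i,h}z_i(x,a)^2,1\}\Big)\lesssim K_{x,\ell,a}.\tag{5}$$
To prove this, fix actions $a,b$. Let $t_i=(Z_i(x,a)-Z_i(x,b))^2/9$ in the group, and $t_i=0$ outside it. These numbers are determined by the votes in later layers, so they are independent of the budgets of layers $1,\dots,h$.

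If $n_{i,h}t_i\ge1$, then task $i$ votes against the worse of $a$ and $b$, with
$$s_i\ge3\sqrt{n_{i,h}t_i}-2\ge\sqrt{n_{i,h}t_i}.$$
Lemma A.3 gives $n\sum_it_i\lesssim K_{x,\ell,a}+K_{x,\ell,b}$. A Chernoff bound gives $\sum_i\min\{\bar n_{i,h}t_i,1\}\lesssim1+n\sum_it_i$. Both hold for all $a,b$ at once. Taking $b$ to be the group's chosen action, which minimizes $K$, proves (5).

**Step 2: The policies are accurate on average.** For $1\le h\le H+1$, let
$$e_{i,h}=\sum_{x\in\mathcal S_h}\nu_i(x)D_i(x)^2,\qquad E_h=\sum_i\bar n_{i,h-1}(e_{i,h}+\gamma^2),$$
with $e_{i,H+1}=0$. The numbers $e_{i,h}$ are independent of the budgets of layers before $h$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$E_h\lesssim n\sum_i(e_{i,h}+\gamma^2)\quad\text{for all }h.$$
Call the round good if this occurs.

Apply (2) with $a=\theta^*(x)$, then (5), (4) and Lemma A.1:
$$n\sum_ie_{i,h}\lesssim\sum_{x,\ell}K_{x,\ell,\theta^*(x)}+n\sum_{i,x}\nu_i(x)P_iD_i(x,\theta^*(x))^2\lesssim S+E_{h+1}.$$
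Here $x$ ranges over $\mathcal S_h$. Since $S\le mn\gamma^2$, backward induction shows that in a good round
$$E_h\lesssim mn\gamma^2\quad\text{for all }h.\tag{6}$$

**Step 3: Defining the certificates.** Probe each layer $h$ once more with budget $\bar n_{i,h}$, obtaining $\tilde z_i$ within $\bar n_{i,h}^{-1/2}$ of $z_i$. Call $(x,a)$ *unclear* for $i$ if $|\tilde z_i(x,a)|\le2\bar n_{i,h}^{-1/2}$, and *clear* otherwise. Unclear pairs have $\bar n_{i,h}z_i^2\le9$. Clear pairs have $(z_i)_+\le2(\tilde z_i)_+\le4(z_i)_+$. Put
$$p_i(x)=4\sum_{a\text{ clear}}\tilde z_i(x,a)_+^2.$$
Equation (2) gives $z_i\le\sqrt{\nu_i}\,D_i$, so $p_i(x)\le16A\,\nu_i(x)D_i(x)^2$.

For $x\in\mathcal S_h$, working backward in $h$, define
$$\begin{aligned}
\psi_i(x)&=C_0\Big(\delta+\sum_yB_i(x|y)\phi_i(y)\Big),\\
\rho_{x,\ell,a}&=\frac{1+\sum_{\text{voters }i}n_{i,h}\psi_i(x)}{K_{x,\ell,a}},\\
\phi_i(x)&=2\psi_i(x)+2p_i(x)+2\sum_{a\text{ unclear}}z_i(x,a)^2\,\rho_{x,\ell_i(x),a}.
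\end{aligned}\tag{7}$$
Let $\Gamma_i=\psi_i(o)$, defined by the first formula. In Step 5, some values $\rho>1$ are reset to $1$ before $\phi$ is formed. The arguments here and in Step 4 allow any such resets.

We show by backward induction that $\phi_i\ge\nu_iD_i^2$. The hypothesis for the next layer and Lemma A.1 give $\psi_i(x)\ge\nu_i(x)P_iD_i(x,a)^2$ for all $i$ and $a$. Then (4) gives $\rho_{x,\ell,\theta^*(x)}\ge1$. Whether or not $(x,\theta^*(x))$ is clear, (2) now yields
$$\nu_i(x)D_i(x)^2\le2z_i(x,\theta^*(x))_+^2+2\psi_i(x)\le\phi_i(x).$$
At the root we obtain $\Gamma_i\ge g_i(\pi_i)^2/(H+2)$, which proves (R1).

**Step 4: The certificates are small on average.** Let $\Phi_h=\sum_i\bar n_{i,h-1}\sum_{x\in\mathcal S_h}\phi_i(x)$, with $\Phi_{H+1}=0$. By (7),
$$\sum_i\bar n_{i,h}\sum_{x\in\mathcal S_h}\psi_i(x)\lesssim E_{h+1}+\Phi_{h+1}.$$
This bounds the contribution of $\psi$ to $\Phi_h$. The contribution of $p$ is $\lesssim E_h$. By (5), the unclear pairs contribute
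$$\lesssim\sum_\beta K_\beta\rho_\beta\lesssim S+\sum_in_{i,h}\sum_{x\in\mathcal S_h}\psi_i(x),$$
where $\beta$ ranges over the ballots of layer $h$. Thus $\Phi_h\lesssim S+E_h+E_{h+1}+\Phi_{h+1}$.

In a good round, (6) gives $\Phi_1\lesssim mn\gamma^2$. Therefore $\sum_i\Gamma_i\lesssim m\delta+\Phi_1/n\lesssim m\gamma^2$, which proves (R2).

**Step 5: Estimating the certificates.** Condition on everything so far. The only unknown quantities in (7) are the squares $z_i^2$. A *copy* of the recursion replaces them by fresh products $\xi_i$, using budget $\bar n_{i,h}$ in layer $h$. Denote the results by $\hat\psi,\hat\rho,\hat\phi$. They are unbiased, because each $\xi_i$ multiplies a quantity built only from later layers.

We choose the resets backward over layers. At the same time we prove that, for all real coefficients $w_{ix}$ on layer $h$,
$$\operatorname{Var}\Big(\sum_{i,x}w_{ix}\,\bar n_{i,h}\hat\phi_i(x)\Big)\lesssim\sum_{i,x}w_{ix}^2\,\omega_i(x).\tag{8}$$
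Assume (8) for layer $h+1$. For $h=H$ there is nothing to assume.

*(a) Bound (8) holds with $\hat\psi$ in place of $\hat\phi$.* The coefficient of $\bar n_{i,h+1}\hat\phi_i(y)$ is $C_0(\bar n_{i,h}/\bar n_{i,h+1})\sum_xB_i(x|y)w_{ix}$. Its square is at most $C_0^2\sum_xB_i(x|y)w_{ix}^2$. Now use $\sum_yB_i(x|y)\omega_i(y)\le\omega_i(x)$. This argument also applies to the root.

*(b) The ballot weights have small variance.* Take coefficients $\alpha_\beta$ for the ballots $\beta=(x,\ell,a)$ of layer $h$. Each ballot has at most $K_\beta$ voters, and each voter has $\omega_i(x)<2^{\ell+1}$. A task votes on at most $A$ ballots per state. So (a) gives
$$\operatorname{Var}\Big(\sum_\beta\alpha_\beta\hat\rho_\beta\Big)\lesssim\sum_\beta\alpha_\beta^2\,\frac{2^\ell}{K_\beta}.\tag{9}$$
In particular, with high probability the median of $O(L)$ copies estimates each $\rho_\beta$ within a known radius $R_\ell=L^C2^{\ell/2}$. If this median exceeds $1+R_\ell$, then $\rho_\beta>1$, and we reset both $\rho_\beta$ and $\hat\rho_\beta$ to $1$. We then discard these copies and condition on the resets.

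For fresh copies, (9) still holds. Every $\rho_\beta$ is now at most $1+2R_\ell$, so
$$\mathbb E\,\hat\rho_\beta^2\lesssim2^\ell.\tag{10}$$

*(c) The unclear terms satisfy (8).* Write
$$\xi\hat\rho-z^2\rho=z^2(\hat\rho-\rho)+(\xi-z^2)\hat\rho.$$
In the first part, the coefficient of $\hat\rho_\beta$ is $\alpha_\beta=\sum_iw_{ix}\bar n_{i,h}z_i(x,a)^2$. The sum runs over the tasks in $I(x,\ell)$ for which $(x,a)$ is unclear. Cauchy–Schwarz, the bound $\bar n_{i,h}z_i^2\le9$ and (5) give
$$\alpha_\beta^2\lesssim K_\beta\sum_{i\in I(x,\ell)}w_{ix}^2.$$
The factor $K_\beta$ cancels in (9). Since $2^\ell\le\omega_i(x)$ within the group, this part has variance $\lesssim\sum_{i,x}w_{ix}^2\omega_i(x)$.

Given $\hat\rho$, the terms of the second part are centered and independent across $(i,x)$. By (3), $\operatorname{Var}(\bar n_{i,h}\xi_i)\le19$ for unclear pairs. So (10) gives the same bound for this part. Together with (a), this proves (8).

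Finally, (a) at the root gives
$$\operatorname{Var}\hat\psi_i(o)\lesssim\omega_i(o)/n^2\lesssim S/n^2\le\gamma^4.$$
The median of $O(L)$ fresh copies satisfies (R3). Each copy serves all tasks and ballots, and we use $O(L)$ copies in total. The expected cost of the round is therefore $\lesssim m(n+1/\kappa)$. ∎

## Appendix D: Proof of the Lower Bounds

Both constructions end in a bandit with a parameter $v\in[-1,1]^S$. The state $y$ is uniform, and a random sign $Y$ has conditional mean $v(y)$. Action $a\in\{\pm1\}$ earns $(1+aY)/2$, and any further actions duplicate $-1$. The optimal value is
$$V(v)=\frac12+\frac1{2S}\sum_y|v(y)|.$$
Everything except the bandit parameters is known to the learner. An episode of a task can therefore be simulated from one fresh pair $(y,Y)$.

Let $N_i$ be the number of episodes spent on task $i$. Whether $N_i\le n$, and the output when it is, depend on that task only through its first $n$ pairs. If the total budget is at most $k'n/10$, then under any prior, any set of $k'$ tasks contains a task $i$ with
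$$\Pr(N_i>n)\le0.1.\tag{11}$$
Below, $c'$ denotes sufficiently small positive constants.

**Step 1: The term $S/\epsilon^2$.** Let every task lead to its bandit with no earlier rewards, regardless of the earlier actions. In the null instance, all tasks have $v=0$. In alternative $i$, task $i$ instead has $v=8\epsilon\sigma$, with $\sigma$ uniform on $\{\pm1\}^S$. All these instances are statewise feasible.

A policy with mean action $p(y)$ at $y$ has gap $4\epsilon(1-R)$ in task $i$, where $R=S^{-1}\sum_yp(y)\sigma(y)$. Success requires $R\ge3/4$.

Flipping $\sigma(y)$ changes the law of $n$ pairs by $O(n\epsilon^2/S)$ in KL divergence. By Pinsker's inequality, a policy computed from $n\le c'S/\epsilon^2$ pairs has $\mathbb ER\le1/20$. Markov's inequality for $R+1$ then gives, under alternative $i$,
$$\Pr(\text{success and }N_i\le n)\le0.6.\tag{12}$$
This proves $N_{\rm state}=\Omega(S/\epsilon^2)$ and the claim about equal allocation.

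**Step 2: The term $k\sqrt S/\epsilon^2$.** Let $\sigma'$ be an independent copy of $\sigma$. The $\chi^2$ divergence between $n$ pairs under the alternative mixture and under the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{64\epsilon^2\langle\sigma,\sigma'\rangle}S\Big)^n\le\exp\Big(\frac{(64n\epsilon^2)^2}{2S}\Big).$$
For $n=\lfloor c'\sqrt S/\epsilon^2\rfloor$, the total variation distance is thus at most $0.1$.

Suppose the budget is at most $kn/10$, and choose $i$ satisfying (11) under the null. Under alternative $i$, we have $\Pr(N_i>n)\le0.2$. By (12), the success probability is at most $0.8$. Hence $N_{\rm state}=\Omega(k\sqrt S/\epsilon^2)$.

Steps 1 and 2 imply the bound on $N_{\rm feas}$ when $H=1$ or $S$ is bounded. From now on, assume that $H\ge2$ and $S$ is large.

**Step 3: Two indistinguishable bandit priors.** We use Lemma 1 of Cai and Low (2011), together with Bernstein's approximation bound quoted there. For every even $d\ge2$, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ whose moments agree through order $d$ and which satisfy
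$$\eta:=\int|t|\,d\lambda_1-\int|t|\,d\lambda_0\ge c'/d.$$
Let $d$ be the smallest even integer that is at least $2\log_2S$. Set $M=32\epsilon/\eta$, which is at most $1$ if $c$ is small. Under prior $j\in\{0,1\}$, draw $v(y)=Mt_y$ with independent $t_y\sim\lambda_j$.

The two means of $V(v)$ differ by $16\epsilon$. Let $r$ be their midpoint. The standard deviation of $V(v)$ is at most $M/(2\sqrt S)=O(\epsilon\log S/\sqrt S)$. So the events $V(v)\le r-4\epsilon$ under prior $0$ and $V(v)\ge r+4\epsilon$ under prior $1$ each have probability at least $0.99$. Condition on them, and call the resulting priors *low* and *high*.

Put $T=\lfloor d/(4eM^2)\rfloor$ and $n=\lfloor ST/2\rfloor$. If $c$ is small, then $T\ge12\ln S$ and $n=\Omega(S/(\epsilon^2\log S))$.

Before conditioning, the density of $T$ signs at one state, relative to uniform signs, is
$$\sum_{F\subseteq[T]}M^{|F|}\Big(\int t^{|F|}\,d\lambda_j\Big)\prod_{l\in F}Y_l.$$
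By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{l>d}\binom TlM^{2l}\le4\sum_{l>d}\Big(\frac{eTM^2}l\Big)^l\le\frac43\,4^{-d}.$$
Their total variation distance is therefore at most $2^{-d}\le S^{-2}$.

Among $n$ pairs, a given state occurs more than $T$ times with probability at most $e^{-T/6}\le S^{-2}$. Sum both bounds over the $S$ states and account for the conditioning. The laws of $n$ pairs under the low and high priors are then within total variation distance $2/S+0.02\le0.1$.

**Step 4: Addresses.** We use $S+1$ states per layer, which affects only constants. The extra states are *dead*: they pay zero and lead to dead states.

Give $k'=\min\{k,S^{H-1}\}$ tasks distinct addresses $(x_1,\dots,x_{H-1})$, where $x_h$ is a non-dead state of layer $h$. Such a task starts at $x_1$. At $x_h$, the action *go* pays zero and leads to $x_{h+1}$, or to the task's bandit if $h=H-1$. Every other action *stops*: it pays $r$ and leads to a dead state. States of the first $H-1$ layers that are off the address pay zero and lead to dead states. Any remaining tasks have no rewards.

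Under the null, all $k'$ bandits are drawn independently from the low prior. The table that always stops is optimal for every task.

Under alternative $i$, task $i$'s bandit is drawn from the high prior instead. Consider the table that plays *go* exactly on task $i$'s address and acts optimally in task $i$'s bandit. It is optimal for task $i$. Every other address differs from this one in some layer, so in every other addressed task the table stops and earns the optimal return $r$. Thus all these instances are feasible.

**Step 5: Combining the bounds.** Let $q_i$ be the probability that the output policy for task $i$ reaches its bandit. This depends only on the policy and the known address. For a low bandit, the gap is at least $4\epsilon q_i$. For a high bandit, it is at least $4\epsilon(1-q_i)$. Success therefore requires $q_i\le1/4$ under the null and $q_i\ge3/4$ under alternative $i$.

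Suppose a successful learner has budget at most $k'n/10$, and choose $i$ satisfying (11) under the null. The event $\{N_i\le n,\ q_i\le1/2\}$ has probability at least $0.8$ under the null and at most $0.1$ under alternative $i$. By Step 3, these probabilities differ by at most $0.1$, a contradiction. Hence
$$N_{\rm feas}>\frac{k'n}{10}=\Omega\Big(\frac{\min\{kS,S^H\}}{\epsilon^2\log S}\Big).\qquad∎$$
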